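# Posterior error control and expected Bayes factors across shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guidelines for solver accuracy in Bayesian inverse problems start from a uniform bound on the global error of the forward map. For a conservation law observed at points no such bound tends to zero, and even the mean error of a monotone scheme with mesh $h$ may be of order $h^{1/2}$. We show that the inference converges at nearly twice this order. We consider a scalar law in one space dimension with uniformly convex flux, $n$ point observations with noise level $\sigma$, and a prior that is stationary or has a location parameter. The expected deviation of the Bayes factor from 1 and the expected Wasserstein error of the posterior are at most a constant times
$$\min\Big\{1,\ \frac{\sqrt{n\eta}}{\sigma},\ \frac{n^{3/2}\eta}{\sigma^2}\Big\},\qquad \eta=h\log\frac1h .$$
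This holds for merely bounded initial data, uniformly in the viscosity, and for conservative solvers satisfying a one-sided condition that can be checked during the computation. Up to the logarithm, the bound is optimal jointly in $n$, $\sigma$ and $h$ among all solvers that start from cell averages. For Godunov's scheme the logarithm is also needed.

## 1 Introduction

In the Bayesian Uncertainty Quantification (UQ) of an inverse problem, data $\mathbf y$ are noisy observations of a forward map (FM) $F_\theta$, and a prior on $\theta$ is updated to a posterior $\Pi_{\mathbf y}$. When the FM is defined by a differential equation, only an approximation $F^h_\theta$ with some mesh size $h$ can be evaluated. What is computed is then a numerical posterior $\Pi^h_{\mathbf y}$. General theory ensures that it converges when the FM does (Cotter, Dashti and Stuart, 2010), but the analyst still has to choose $h$.

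Capistrán, Christen and Donnet (2016) proposed to make this choice with the Bayes factor (BF) of the numerical against the exact model. Christen, Capistrán and Moreles (2016) turned the proposal into a rule. If the solver error is at most $K$, uniformly in $\theta$ and in the $n$ observation points, then the expected absolute deviation of the BF from 1 (EABF) is $O(nK/\sigma)$. Their PDE example is Burgers' equation, and they name conservation laws and function-valued unknowns as the next cases to study. Function-valued unknowns were treated by Christen et al. (2017), again under a uniform error bound.

Shocks destroy that hypothesis, since next to a shock the error is of order one on every mesh. The $L^1$ error of a monotone scheme is $O(h^{1/2})$ for data of bounded variation (Kuznetsov, 1976), and this rate is optimal even for convex fluxes (Şabac, 1997). Mishra, Ochsner, Ruf and Weber (2021) transfer such $L^1$ rates to the posterior, for general fluxes and integrated observations. Dashti and Duong (2023) obtain error bounds when measurements avoid all but weak shocks. For point observations with uncertain shock positions, the $L^1$ rate gives an EABF of order $nh^{1/2}/\sigma$, and hence the rule $h\lesssim\sigma^2/n^2$.

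Here we determine, up to a logarithm, the worst-case EABF and posterior error for convex conservation laws. The BF converges at first order, and the correct rule is $h\lesssim\sigma^2/n$, both up to a logarithm. The upper bound has two ingredients.

The first is an error estimate. We show that the primitive of the error is $O(h\log(1/h))$ in the maximum norm, so that the $L^2$ error is nearly $O(h^{1/2})$. The theory of Tadmor (1991) and Nessyahu and Tadmor (1992) gives $h^{1/2}$ and $h^{1/4}$ for these two quantities. We use their dual equation, together with the entropy of its solution. The latter idea is taken from Chaintron and Daudin (2025), who, like Cirant and Goffi (2025), found the rate $\epsilon\log(1/\epsilon)$ for vanishing viscosity in Hamilton–Jacobi equations. Our estimate concerns fully discrete schemes, needs no monotonicity, and is uniform in the physical viscosity.

The second ingredient is a summation by parts against the prior, which shows that the BF can be bounded by the primitive of the error. It is analogous to the doubling of order in the weak approximation of diffusions (Bally and Talay, 1996).

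Section 2 gives the setting and the error estimate. Section 3 contains the main result and its practical consequences. Sections 4 and 5 prove optimality with two examples for Burgers' equation, and Section 6 is a discussion. The estimates for the solver are proved in the appendices.

## 2 Setting

On the circle $\mathbb T=\mathbb R/\mathbb Z$ consider
$$u_t+f(u)_z=\epsilon u_{zz},\qquad u(z,0)=u_0(z-z_0). \tag{1}$$
For $\epsilon=0$ we take the entropy solution, right continuous in $z$. The unknown is $\theta=(w,z_0)$, where $w=(u_0,f,\epsilon)$ ranges over a standard Borel space. Any part of $w$ may be known. The locations $(z_i,t_i)$ are fixed and arbitrary, and
$$\mathbf y\mid\theta\sim N_n(F_\theta,\sigma^2\mathbf I),\qquad F_\theta=\big(u(z_i,t_i)\big)_{i=1}^n,\qquad 0<\sigma\le1 .$$
We write $\operatorname{Var}$ for total variation over $\mathbb T$, and assume the following for some $M\ge1$.

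* **(A1)** $|u_0|\le M$, $\ M^{-1}\le f''\le M$, $\ |f(0)|+|f'(0)|\le M$, $\ 0\le\epsilon\le M$, and $M^{-1}\le t_i\le M$.
* **(A2)** Under the prior, $z_0$ given $w$ has a density $\pi_w$ with $\sup\pi_w+\operatorname{Var}\pi_w\le M$.

The prior of $w$ is otherwise arbitrary. Assumption (A2) covers an unknown jump position, as in the Riemann problem of Christen et al. (2016). It also covers every stationary prior, since an independent uniform shift leaves such a prior unchanged.

We use the classical bounds $|u|\le M$ and $u_z\le M/t$, valid for all $\epsilon\ge0$ (Oleinik, 1957).

### 2.1 Global error control

Let $h=1/N\le1/2$ and $t^k=k\Delta t$, with $\Delta t\le h$ and $\epsilon\Delta t\le h^2/4$. Let $u^0_j$ be the average of $u(\cdot,0)$ over the cell $[jh,(j+1)h)$. We consider solvers in conservation form,
$$u_j^{k+1}=u_j^k-\frac{\Delta t}{h}\big(\hat f^k_j-\hat f^k_{j-1}\big)+\frac{\epsilon\Delta t}{h^2}\big(u^k_{j+1}-2u^k_j+u^k_{j-1}\big). \tag{2}$$
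We regard $u^k$ and $\hat f^k$ as functions that are constant on cells. Let $u^h$ be the linear interpolation of the $u^k$ in time, and let $F^h_\theta=(u^h(z_i,t_i))_{i}$. The largest upward slope at step $k$ is
$$L_k=\max_j\,(u^k_{j+1}-u^k_j)/h\ \ge0 .$$
Our hypotheses on the solver involve a constant $B$.

* **(S1)** $|u_j^k|\le B$ and $|\hat f^k_j-f(u^k_j)|\le B\sum_{|l|\le B}|u^k_{j+l+1}-u^k_{j+l}|$.
* **(S2)** $L_k\le B/t^{k+1}$.
* **(S3)** The output is measurable in $\theta$, and shifting the initial condition by $h$ shifts it by one cell.

The Godunov, Engquist–Osher and Lax–Friedrichs fluxes satisfy all three under a CFL condition (Appendix B). Throughout, $\eta=h\log(1/h)$, and $C,c$ denote positive constants depending only on $M$ and $B$.

**Theorem 2.1.** *Assume (A1) and (S1). For every $t\le M$ and every arc $J\subset\mathbb T$,*
$$\Big|\int_J(u^h-u)(z,t)\,dz\Big|\le Ch\Big(\log\frac1h+\Delta t\sum_{t^k<M}L_k\Big). \tag{3}$$
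*If (S2) also holds, the right side is at most $C\eta$, and $\|(u^h-u)(\cdot,t)\|_{L^2}^2\le C\eta/t$.*

The proof is in Appendix A. A periodic function has equal upward and downward variation, so (S2) and Oleinik's bound also give
$$\operatorname{Var}u(\cdot,t)+\operatorname{Var}u^h(\cdot,t)\le C/t . \tag{4}$$

### 2.2 Bayes factors and posterior errors

Let $P_{\mathbf Y}$ and $P^h_{\mathbf Y}$ be the marginal densities of the data in the exact and numerical models. Let $E$ and $E^h$ denote expectation over $(\theta,\mathbf y)$ in these models. Following Christen et al. (2016),
$$\mathrm{EABF}=E\,\frac12\Big|1-\frac{P^h_{\mathbf Y}(\mathbf y)}{P_{\mathbf Y}(\mathbf y)}\Big|=\|P_{\mathbf Y}-P_{\mathbf Y}^h\|_{TV}.$$
This compares only the laws of the data, so we also bound the posterior error directly. Put
$$e_{TV}=E\,\|\Pi_{\mathbf y}-\Pi^h_{\mathbf y}\|_{TV},\qquad e_{\rm Lip}=E\sup_\psi\int\psi\,d(\Pi_{\mathbf y}-\Pi^h_{\mathbf y}).$$
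The supremum is over measurable $\psi(w,z_0)\in[0,1]$ that are 1-Lipschitz in $z_0$. This is a Wasserstein distance in dual form, and it asks for no regularity in $w$. Hence $e_{\rm Lip}$ dominates the expected *total variation* error of the joint posterior of profile, flux and viscosity.

## 3 Main result

Define
$$R(x)=\min\Big\{1,\ \frac{\sqrt{nx}}{\sigma},\ \frac{n^{3/2}x}{\sigma^2}\Big\}.$$

**Theorem 3.1.** *Under (A1), (A2) and (S1)–(S3), for all $n$, $\sigma$, $h$ and all locations,*
$$\mathrm{EABF}+e_{\rm Lip}\le C\,R(\eta),\qquad e_{TV}\le C\,\frac{\sqrt{n\eta}}{\sigma}.$$

**Proof.** *Step 1: reduction to joint laws.* Let $\mathcal G$ be the class of test functions defining $e_{\rm Lip}$, or the class of all measurable functions with values in $[0,1]$. Let $\delta$ be the supremum of $|E\Psi-E^h\Psi|$ over measurable $\Psi(\theta,\mathbf y)$ such that $\Psi(\cdot,\mathbf y)\in\mathcal G$ for every $\mathbf y$.

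Taking $\Psi$ independent of $\theta$ gives $\mathrm{EABF}\le\delta$. For any such $\Psi$,
$$E\int\Psi\,d(\Pi_{\mathbf y}-\Pi^h_{\mathbf y})=E\Psi-E^h\Psi+\int(P^h_{\mathbf Y}-P_{\mathbf Y})(\mathbf y)\int\Psi\,d\Pi^h_{\mathbf y}\,d\mathbf y\le2\delta .$$
Both posteriors are absolutely continuous with respect to the prior. A supremum over $\mathcal G$ may therefore be restricted to a countable subset that is dense in $L^1$ of the prior, and a nearly optimal test function can be chosen measurably in $\mathbf y$. So the corresponding posterior error is at most $2\delta$, and it suffices to bound $\delta$.

*Step 2: cancellation along translations.* Write $z_0=\xi+jh$ with $0\le\xi<h$ and $0\le j<N$. Fix $w$ and $\xi$. Let $F(j)$, $F^h(j)$ and $\pi(j)$ be the values of $F_\theta$, $F^h_\theta$ and $\pi_w$ at this $z_0$, and put $D(j)=F^h(j)-F(j)$. The prior mean of any quantity is obtained by applying $h\sum_j\pi(j)$ and then averaging over $w$ and uniform $\xi$.

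By (S3), $D_i(j)=(u^h-u)(z_i-jh,t_i)$, where $u^h$ and $u$ are the solutions for $z_0=\xi$. A Riemann sum differs from its integral by at most $h$ times the variation of the integrand. Thus (3) and (4) give
$$\Big|h\sum_{j=0}^{m}D_i(j)\Big|\le C\eta\qquad(0\le m<N,\ 1\le i\le n).$$
For a scalar or vector sequence put $[b]=\max_j|b(j)|+\sum_{j<N-1}|b(j+1)-b(j)|$, with Euclidean norms. Summation by parts yields
$$\Big|h\sum_jD_i(j)\,b(j)\Big|\le C\eta\,[b],\qquad \Big|h\sum_jD(j)\cdot\mathbf b(j)\Big|\le C\sqrt n\,\eta\,[\mathbf b]. \tag{5}$$

*Step 3: total variation.* Take $b=D_i$ in (5). By (4), $[D_i]\le C$, so $h\sum_jD_i(j)^2\le C\eta$. Since $\pi\le M$, we get $E|D|^2\le Cn\eta$. Two normal laws with covariance $\sigma^2\mathbf I$ whose means differ by $D$ are within $|D|/(\sigma\sqrt{2\pi})$ in total variation. Hence $\delta\le C\sqrt{n\eta}/\sigma$ for both classes $\mathcal G$.

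*Step 4: first order.* Let $\Psi\in[0,1]$ be 1-Lipschitz in $z_0$. Let $\Gamma_j(\mathbf m)$ be the mean of $\Psi(w,\xi+jh,\mathbf y)$ for $\mathbf y\sim N_n(\mathbf m,\sigma^2\mathbf I)$. Differentiating the normal density along unit vectors gives
$$|\nabla\Gamma_j|\le\frac1\sigma,\qquad\|\nabla^2\Gamma_j\|_2\le\frac2{\sigma^2},\qquad|\nabla\Gamma_{j+1}-\nabla\Gamma_j|\le\frac h\sigma .$$
Put $F_s=F+sD$. Then $E^h\Psi-E\Psi$ is the average over $w$, $\xi$ and $s\in[0,1]$ of
$$h\sum_jD(j)\cdot\mathbf b_s(j),\qquad\mathbf b_s(j)=\pi(j)\,\nabla\Gamma_j\big(F_s(j)\big).$$
By (4), each coordinate of $F_s$ has variation at most $C$, so $\sum_j|F_s(j+1)-F_s(j)|\le Cn$. Together with (A2), this gives $[\mathbf b_s]\le C(\sigma^{-1}+n\sigma^{-2})$. Now (5) and $\sigma\le1$ give $\delta\le Cn^{3/2}\eta/\sigma^2$. Finally, $\delta\le1$ always. ∎

For integrated observations no condition on the prior is needed.

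**Corollary 3.2.** *Assume (A1), (S1) and (S2). Replace the point values by $\int k_i(z)\,g_i(u(z,t_i))\,dz$, where $\sup|k_i|$, $\operatorname{Var}k_i$, $|g_i'|$ and $|g_i''|$ are at most $M$. Then for every prior, $\mathrm{EABF}+e_{TV}\le C\sqrt n\,\eta/\sigma$.*

**Proof.** The error in observation $i$ is the integral of $u^h-u$ against $k_i\int_0^1g_i'(u+s(u^h-u))\,ds$. By (4), this function has supremum and variation at most $C$. Integration by parts and Theorem 2.1 bound the error by $C\eta$. Conclude as in Steps 1 and 3. ∎

### 3.1 Remarks on Theorem 3.1

* **Choice of the mesh.** To keep the EABF and both posterior errors below a given level, it suffices that
$$h\log(1/h)\le k\,\sigma^2/n,$$
where $k$ depends only on that level, $M$ and $B$. For an inviscid solver of cost $h^{-2}$, the work per solve at fixed $\sigma$ is of order $n^2\log^2n$. The $L^1$ rate would call for $n^4$.

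* **Other noise models.** Let the precision matrix be $\sigma^{-2}\mathbf A$, with $\mathbf A^{-1}$ a correlation matrix. The Gaussian estimates in Steps 3 and 4, and hence the theorem, then hold with $\sigma/\|\mathbf A\|_2^{1/2}$ in place of $\sigma$. An unknown $\sigma$ may be included in $w$, and the bounds are then averaged over its prior.

* **High order solvers.** The right side of (3) is read off the numerical solution. Condition (S2) can also be enforced. Take any flux obeying the second inequality in (S1), such as a slope-limited one, with $B\ge4M$ and the CFL condition of Appendix B. Whenever a step violates (S2) or $|u_j^k|\le M$, repeat that step with Godunov's flux. Lemma B.1 shows that both conditions then hold at all times. Such switching is allowed because the proof uses no continuity of the solver in $\theta$.

* **Convexity cannot be dropped.** For $f(u)=u$ and $\Delta t=h/2$, the upwind scheme spreads a jump between 0 and 1 over a width of order $\sqrt h$. With uniform $z_0$, the statistic $\cos(2\pi y_1)$ shows that the EABF is then at least of order $\sqrt h$.

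## 4 Example using a Riemann problem: the logarithm

Take $f(u)=u^2/2$ and $\epsilon=0$, with $u_0=1$ on $[-\frac12,0)$ and $u_0=2$ on $[0,\frac12)$. Use Godunov's scheme with $\Delta t=\lambda h$ and $\lambda=1/120$, so that Lemma B.1 applies with $M=2$. There is one observation, at $z_1=0$ and $t_1=\lambda/4$. The only unknown is $z_0$, and $-z_0$ has a fixed smooth density $\rho$ supported in $[\frac54t_1,\frac74t_1]$.

**Proposition 4.1.** *For fixed $\sigma$, the ratio $\mathrm{EABF}/(h\log(1/h))$ stays between two positive constants as $h\to0$.*

**Proof.** The upper bound is Theorem 3.1. For the lower bound, translate by $z_0$, so that the profile is fixed, the mesh is shifted and the sensor is at $-z_0$. The jump at $\pm\frac12$ is outside the exact and numerical domains of dependence, so we may work on the line with a single jump.

The exact solution is $u=U_z$, where $U(z,t)=\max_{1\le p\le2}(pz-tp^2/2)$. This equals $z^2/(2t)$ when $x=z/t\in[1,2]$. The numerical solution has a primitive $U^h$ that agrees with $U$ at the nodes at time 0 and satisfies $\mathcal TU^h=0$ on the grid, where
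$$\mathcal TV(z,t)=\frac{V(z,t+\Delta t)-V(z,t)}{\Delta t}+f\Big(\frac{V(z,t)-V(z-h,t)}h\Big).$$

Let $t\ge Ah$, with $A$ a large constant. The second derivatives of $U$ are $O(1/t)$, so $|\mathcal TU|\le C_1h/t$ everywhere, for some $C_1\ge1$. For $x\in[\frac98,\frac{15}8]$, Taylor expansion gives
$$\mathcal TU=-\frac ht\,\beta(x)+O(h^2/t^2),\qquad\beta(x)=\tfrac12x(1-\lambda x).$$
Choose smooth functions $\gamma_\pm$ that equal $\beta$ on $[\frac54,\frac74]$, equal $\pm C_1$ outside $[\frac98,\frac{15}8]$, and satisfy $\gamma_-\le\beta\le\gamma_+$ on the latter interval. Put
$$V_\pm=U+h\,\gamma_\pm(z/t)\log(t/h).$$
Wherever $\gamma_\pm'\ne0$ we have $U_z=z/t$, so $(\partial_t+U_z\partial_z)\gamma_\pm(z/t)=0$ everywhere. Therefore
$$\mathcal TV_\pm=\mathcal TU+\frac ht\gamma_\pm(x)+O\big(h^2t^{-2}\log^2(t/h)\big).$$
It follows that $\pm\mathcal TV_\pm\ge-Ch^2t^{-2}\log^2(t/h)$. The time integral of this remainder over $t\ge Ah$ is $O(h)$.

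For large $A$ all slopes lie in $[\frac12,\frac52]$, where the nodal update is monotone and commutes with adding constants. At the first time level after $Ah$ we have $U^h-V_\pm=O(h)$. Comparison gives $V_--Ch\le U^h\le V_++Ch$. Hence, uniformly in the position of the mesh,
$$(U^h-U)(z,t_1)=\eta\,\beta(z/t_1)+O(h)\quad\text{on the support of }\rho .$$
Replace the Riemann sums of Step 2 by integrals and integrate by parts. Since $\beta'>0$ on $[1,2]$,
$$ED=\frac\eta{t_1}\int\rho(z)\,\beta'(z/t_1)\,dz+O(h)\ge c\eta .$$

Finally, write $\sin(\omega F^h)-\sin(\omega F)=\omega D(1+b)$ with $b=\int_0^1\cos(\omega F_s)\,ds-1$. By (4), $[\pi b]\le C\omega^2$. So (5) gives
$$E^h\sin(\omega y_1)-E\sin(\omega y_1)=\omega e^{-\omega^2\sigma^2/2}\big(ED+O(\omega^2\eta)\big).$$
The left side is at most $2\,\mathrm{EABF}$. Fixing a small $\omega>0$ completes the proof. ∎

## 5 Example using rough data: no solver does better

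In this section a solver is any measurable function of the initial cell averages. It need not have the form (2).

**Theorem 5.1.** *Consider the inviscid Burgers equation. There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $\sigma\le1$ and $h$, and for every solver, each of the inequalities*
$$\mathrm{EABF}\ge cR(h),\qquad e_{\rm Lip}\ge cR(h),\qquad e_{TV}\ge c\min\{1,\sqrt{nh}/\sigma\}$$
*holds for some prior and locations satisfying (A1) and (A2) with $M=24$.*

The profile will have two parts. A train of shocks lets the data locate $z_0$. Oscillations inside the cells create small waves that the solver cannot predict.

**Proof.** We may assume $h\le\sigma^2/n$. Otherwise subdivide the cells equally, so that the new mesh lies in $[\sigma^2/(2n),\sigma^2/n]$. The solver is a function of the finer averages, and the claimed bounds change by at most a constant factor.

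Let $p=\sigma/8$ and $\ell_0=8\max\{\sqrt h,\,Ap/n\}$, with an absolute constant $A$ fixed below. For large $n_0$ we have $\ell_0\le p$. We can thus choose $\ell\in[\ell_0,2\ell_0]$ with $p/\ell$ an integer. Note that $\ell=O(n_0^{-1/2})$.

*The prior.* On $[0,p\lfloor1/(2p)\rfloor]$ let $v(z)$ be $z$ minus the nearest multiple of $p$, and let $v=0$ elsewhere on $\mathbb T$. Call *blocks* the intervals $[k\ell,(k+\frac12)\ell]$, $k\in\mathbb Z$, that lie in $[\frac58,\frac78]$.

Given signs $s_1,s_2$, define a function $V$ as follows. On each cell contained in a block, $V$ is $s_1$ times a tent on the left half and $s_2$ times a tent on the right half. The tents have slopes $\pm1$ and height $h/4$. Elsewhere $V=0$. Put $u_0=v+V'$. Let $s_1,s_2$ be uniform signs and $z_0$ uniform on $[0,\frac18]$, all independent.

The cell averages involve $V$ only through the values $V(jh-z_0)$. For each $z_0$ these depend on at most one of the two signs. Therefore
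$$\text{in the numerical model, }s_1s_2\text{ is uniform and independent of }(z_0,\mathbf y). \tag{6}$$

*The exact solution.* Take $z_0=0$ for the moment, and let $U_0=V+\int_0^zv$. The Lax–Oleinik formula (Evans, 2010, Section 3.4) states that $u(z,1)=z-x$ for almost every $z$, where $x$ minimizes $U_0(x)+(z-x)^2/2$.

We have $0\le\int_0^zv\le p^2/8\le1/512$ and $|V|\le h/4$. For $z\in[0,\frac14]$, a point $x$ in a block gives a value of at least $1/128-h/4$, so it is not a minimizer. Hence $u(\cdot,1)=v/2$ on $[0,\frac14]$, whatever the signs.

Now let $z\in I=[\frac{11}{16},\frac{13}{16}]$. Comparison with $x=z$ gives $|z-x|\le\sqrt h<1$. Since the tents have slopes $\pm1$, the minimizer is either the nearest zero of $V$ or the nearest tip of a negative tent. There are two cases.

* If $s_1=s_2=1$, then $|u(z,1)|\le h/4$.
* Otherwise every point of a block is within $2h$ of a negative tip, so $|u(z,1)|\le2h$ on the blocks. Outside the blocks, the nearest negative tip is the minimizer when its distance is below $\sqrt{h/2}$, and beyond that distance $u(z,1)=0$.

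Define $u^*(z)=z-a$ if $z$ is outside the blocks and within $\sqrt{h/2}$ of a block endpoint $a$, and $u^*(z)=0$ otherwise. In the second case $|u-u^*|\le2h$, except on a set of length $2h$ per endpoint, where $|u-u^*|\le\sqrt h$. The number of endpoints in $I$ is of order $1/\ell\le h^{-1/2}$, and each contributes $h/4$ to $\int|u^*|$. With $\iota$ the indicator of the second case, we obtain
$$\int_I|u(z,1)-\iota\,u^*(z)|\,dz\le Ch,\qquad\int_I|u^*|\ge c\,h/\ell . \tag{7}$$

*The design.* All observations are taken at time 1. The first $m=\lfloor n/2\rfloor$ are at $z_i=\frac18+ip/m$. Up to an additive constant, their mean vector is a cyclic shift of $(ip/(2m))_{i\le m}$, and the shift determines $z_0$ modulo $p$ to within $p/m$.

Select the shift whose inner product with the data is largest. Two shifts at cyclic distance $k\le m/2$ are at squared Euclidean distance $p^2k(m-k)/(4m)\ge p^2k/8$. A given wrong shift at distance $k$ is therefore selected with probability at most $e^{-p^2k/(64\sigma^2)}=e^{-k/4096}$. Summing over $k$, we obtain an estimator $\hat z_0$ and an absolute constant $A$ such that, for every $z_0$, the error modulo $p$ is at most $Ap/n\le\ell/8$ with probability at least $3/4$. The law of $\hat z_0$ given $z_0$ does not depend on the signs.

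The other $n-m$ observations are at $z^*=13/16$, so that $z^*-z_0$ is uniform on $I$. Let $\bar y$ be their mean, and put
$$S=g(z^*-\hat z_0)\operatorname{sign}\bar y,\qquad g(z)=-\operatorname{sign}\cos(2\pi z/\ell).$$
If $u^*(z)\ne0$, then $g=\operatorname{sign}u^*(z)$ on $[z-\ell/8,z+\ell/8]$. So whenever $u^*(z^*-z_0)\neq0$, the conditional mean of $g(z^*-\hat z_0)$ has the same sign as this number and absolute value at least $\frac12$.

Given $\theta$, the factor $\operatorname{sign}\bar y$ is independent of $\hat z_0$ and has mean $\kappa(u(z^*-z_0,1))$. Here $\kappa(x)=2\Phi(\sqrt{n-m}\,x/\sigma)-1$, and $\Phi$ is the standard normal distribution function. The function $\kappa$ is odd and $\sqrt n/\sigma$-Lipschitz. Since $h\le\sigma^2/n$, it also satisfies $\kappa(x)\ge c\sqrt n\,x/\sigma$ on $[0,\sqrt h]$. By (7),
$$E(S\mid s_1,s_2)=\iota\,\Xi+O(\sqrt n\,h/\sigma),\qquad\Xi\ge c\,\frac{\sqrt n\,h}{\sigma\ell},$$
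where $\Xi$ does not depend on the signs. Now $E(s_1s_2\iota)=-\frac14$, and $\ell$ is small when $n_0$ is large. Hence
$$|E(s_1s_2S)|\ge c\,\frac{\sqrt n\,h}{\sigma\ell}\ge cR(h). \tag{8}$$

*Conclusion.* By (6), the numerical posterior always gives probability $\frac12$ to $\{s_1=s_2\}$. This event depends only on $w$, so $e_{\rm Lip}\ge\frac12|E(s_1s_2S)|$.

Next condition the prior on $s_1s_2=1$ or on $s_1s_2=-1$. By (6), the two resulting priors have the same $P^h_{\mathbf Y}$. Their exact marginals are at total variation distance at least $|E(s_1s_2S)|$. So one of them has an EABF of at least half this amount.

For $e_{TV}$, take $\ell_0=8\sqrt h$ and use $z_0$ itself in place of $\hat z_0$. The first inequality in (8) is unchanged and now gives $c\sqrt{nh}/\sigma$. By (6), $s_1s_2S$ has mean zero under every numerical posterior. Hence $e_{TV}\ge\frac12|E(s_1s_2S)|$. ∎

## 6 Discussion

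A uniform bound on the solver error is not necessary for posterior error control. For convex conservation laws the errors cancel when averaged against the prior, and it is enough to control their primitive. This requires monitoring only the upward slopes of the numerical solution.

Theorems 3.1 and 5.1 show that the mesh $h\approx\sigma^2/n$ is sufficient and, in the worst case, necessary, up to a logarithm. They also separate two orders of convergence. At fixed $n$ and $\sigma$, the full posterior may converge in total variation only at order $1/2$. Integrating out the single parameter $z_0$ restores nearly first order, which is also the order of the BF.

The results have limits. The priors of Section 5 depend on $n$, $\sigma$ and $h$, so a fixed smooth prior may allow a coarser mesh. We used a uniform periodic mesh and explicit diffusion, which excludes the Crank–Nicolson step of Christen et al. (2016). Systems and several space dimensions are not covered, since the proof depends on Oleinik's inequality.

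## References

Bally, V. and D. Talay (1996). The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields* 104, 43–60.

Brenier, Y. and S. Osher (1988). The discrete one-sided Lipschitz condition for convex scalar conservation laws. *SIAM J. Numer. Anal.* 25, 8–23.

Capistrán, M. A., J. A. Christen and S. Donnet (2016). Bayesian analysis of ODEs: solver optimal accuracy and Bayes factors. *SIAM/ASA J. Uncertain. Quantif.* 4, 829–849.

Chaintron, L.-P. and S. Daudin (2025). Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. Preprint.

Christen, J. A., M. A. Capistrán and M. Á. Moreles (2016). Numerical posterior distribution error control and expected Bayes factors in the Bayesian uncertainty quantification of inverse problems. arXiv:1607.02194.

Christen, J. A., M. A. Capistrán, M. L. Daza-Torres, H. Flores-Argüedas and J. C. Montesinos-López (2017). Posterior distribution existence and error control in Banach spaces in the Bayesian approach to UQ in inverse problems. arXiv:1712.03299.

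Cirant, M. and A. Goffi (2025). Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case. Preprint.

Cotter, S. L., M. Dashti and A. M. Stuart (2010). Approximation of Bayesian inverse problems for PDEs. *SIAM J. Numer. Anal.* 48, 322–345.

Dashti, M. and D.-L. Duong (2023). Stability of particle trajectories of scalar conservation laws and applications in Bayesian inverse problems. arXiv:2307.14536.

Evans, L. C. (2010). *Partial Differential Equations*, 2nd ed. American Mathematical Society.

Kuznetsov, N. N. (1976). Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Comput. Math. Math. Phys.* 16, 105–119.

Mishra, S., D. Ochsner, A. M. Ruf and F. Weber (2021). Well-posedness of Bayesian inverse problems for hyperbolic conservation laws. arXiv:2107.09701.

Nessyahu, H. and E. Tadmor (1992). The convergence rate of approximate solutions for nonlinear scalar conservation laws. *SIAM J. Numer. Anal.* 29, 1505–1519.

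Oleinik, O. A. (1957). Discontinuous solutions of non-linear differential equations. *Uspekhi Mat. Nauk* 12(3), 3–73.

Şabac, F. (1997). The optimal convergence rate of monotone finite difference methods for hyperbolic conservation laws. *SIAM J. Numer. Anal.* 34, 2306–2318.

Tadmor, E. (1991). Local error estimates for discontinuous solutions of nonlinear hyperbolic equations. *SIAM J. Numer. Anal.* 28, 891–906.

## Appendix A. Global error estimation for conservative solvers

The following lemma is needed only when $\epsilon>0$.

**Lemma A.1.** *Let $G_k=\max_j|u^k_{j+1}-u^k_j|/h$. Under (A1) and (S1),*
$$G_k\le C\max\{\epsilon^{-1},\,(\epsilon t^{k+1})^{-1/2}\}.$$

**Proof.** Let $\nu=\epsilon\Delta t/h^2\le\frac14$, and let $Q$ be convolution on $\mathbb Z$ with $(\nu,1-2\nu,\nu)$. The kernel of $Q^m$ is log-concave, so its variation is twice its maximum. By Fourier inversion this maximum is at most
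$$\frac1{2\pi}\int_{-\pi}^\pi\big(1-4\nu\sin^2(x/2)\big)^m dx\le\frac C{\sqrt{\nu(m+1)}}=\frac{Ch}{\sqrt{\epsilon t^{m+1}}}.$$
By (S1), $|\hat f^l_j-\hat f^l_{j-1}|\le ChG_l$. Duhamel's formula for (2) therefore gives
$$G_k\le\frac C{\sqrt{\epsilon t^{k+1}}}+C\Delta t\sum_{l<k}\frac{G_l}{\sqrt{\epsilon t^{k-l}}}.$$
Let $g_k=\max_{l\le k}\sqrt{\epsilon t^{l+1}}\,G_l$. Since $\sum_{l<k}((l+1)(k-l))^{-1/2}$ is bounded, we get $g_k\le C+Cg_k\sqrt{t^{k+1}/\epsilon}$. This proves the claim for $t^{k+1}\le c\epsilon$.

For later times, suppose first that $\Delta t\le c\epsilon/2$. Restarting the argument from an earlier step, so that the elapsed time lies in $[c\epsilon/2,c\epsilon]$, gives $G_k\le C/\epsilon$. If instead $\Delta t>c\epsilon/2$, then $G_k\le2B/h\le2B/\Delta t\le C/\epsilon$. ∎

**Proof of Theorem 2.1.** *Step 1: primitives.* Let $\chi=h^{-1}1_{[0,h]}$ and $\tau=\chi*\chi(-\,\cdot)$. Let $U$ be the primitive of $u$ with $U(0,0)=0$ and $U_t+f(u)=\epsilon u_z$. Define $U^h$ by
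$$U^h(z,0)=\int_0^zu^0,\qquad U^h_t=-\chi*\hat f^k+\epsilon(\tau*u^k)_z\quad(t^k<t<t^{k+1}).$$
Then (2) says that $U^h_z=u^h$. The function $W=U^h-U$ is periodic, $W_z=u^h-u$ is bounded, and it suffices to bound $\sup|W|$.

Initially $W$ vanishes at the nodes, so $|W(\cdot,0)|\le Ch$. We have $|U^h_t|\le C/h$. Duhamel's formula for the heat equation gives $|U(\cdot,t)-U(\cdot,0)|\le C(t+\sqrt{\epsilon t})$. Hence
$$|W(\cdot,t)|\le Ch\qquad(0\le t\le h^2). \tag{9}$$

*Step 2: a velocity whose compression dominates the residual.* Let $K(z)=e^{-|z|/h}/(2h)$. At a time $s\in(t^k,t^{k+1})$ put
$$a=\int_0^1f'\big(xu^k+(1-x)u\big)dx,\qquad b=K*a,\qquad\mu=K*\big(|u^k_z|+|u_z|\big),$$
where derivatives are understood as measures. Then $f(u^k)-f(u)=a(u^k-u)$.

The chain rule for functions of bounded variation gives $a_z=A_1u^k_z+A_2u_z$, with Borel functions $A_1,A_2\in[\frac1{2M},\frac M2]$. The positive parts satisfy $K*(u^k_z)^+\le CL_k$ and $K*(u_z)^+\le M/s$. Separating positive and negative parts, we obtain
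$$\frac\mu{2M}\le-b_z+C\Big(L_k+\frac1s\Big). \tag{10}$$
Moreover $b-a=h^2K'*a_z$ and $|K'|=K/h$, so $|b-a|\le Ch\mu$ almost everywhere.

In the sense of distributions,
$$W_s+bW_z-\epsilon W_{zz}=r+\epsilon q_z, \tag{11}$$
where
$$r=\big(f(u^k)-\chi*\hat f^k\big)+b\,(u^h-u^k)+(b-a)(u^k-u),\qquad q=\tau*u^k-u^h .$$
By (S1), (2) and the restrictions on $\Delta t$, each of $|f(u^k)-\chi*\hat f^k|$, $|u^h-u^k|$ and $|q|$ at a point $z$ is at most $C$ times the variation of $u^k$ on $[z-Ch,z+Ch]$. That variation is at most $Ch\min\{\mu(z),G_k\}$. With Lemma A.1 this gives
$$|r|\le Ch\mu,\qquad\epsilon q^2\le Ch^2\Big(\mu+\frac1s\Big). \tag{12}$$
For the second bound, use $q^2\le Ch^2\mu G_k$ when $G_k\le C/\epsilon$, and $q^2\le Ch^2G_k^2$ otherwise.

*Step 3: the dual density and its entropy.* Fix a point $\bar z$ and a time $t\in[h^2,M]$. Solve backwards on $[h^2,t]$
$$\rho_s+(b\rho)_z+\epsilon\rho_{zz}=0,\qquad\rho(z,t)=\sum_{m\in\mathbb Z}K(z-\bar z+m).$$
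For fixed $h$ the functions $b$, $b_z$ and $b_{zz}=(b-a)/h^2$ are bounded. So $\rho(\cdot,s)$ is a probability density on $\mathbb T$, bounded above and away from zero, with $\rho\in L^2_sH^1_z$ and $\rho_s\in L^2_sH^{-1}_z$. For $\epsilon=0$ this follows by characteristics. These properties justify the computations below.

Let $H(s)=\int\rho\log\rho$ and $\mathcal I(s)=\int\rho_z^2/\rho$. Integration by parts gives
$$H'(s)=-\int\rho\,b_z+\epsilon\,\mathcal I(s).$$
By Jensen's inequality $H\ge0$. Also $H(t)\le\log(1/h)$, because $\rho(\cdot,t)\le1/h$. Integrating in time and using (10),
$$\int_{h^2}^t\Big(\int\rho\,\mu+\epsilon\,\mathcal I\Big)ds\le C\Big(\log\frac1h+\Delta t\sum_{t^k<M}L_k\Big). \tag{13}$$

*Step 4: duality.* By (11) and the dual equation,
$$\frac d{ds}\int\rho\,W=\int\rho\,r-\epsilon\int\rho_z\,q .$$
Since $|\rho_zq|\le h\rho_z^2/\rho+\rho q^2/h$, the bounds (12) give
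$$\Big|\frac d{ds}\int\rho\,W\Big|\le Ch\Big(\int\rho\,\mu+\epsilon\,\mathcal I+\frac1s\Big).$$
Integrate over $[h^2,t]$ and apply (9) and (13). As $W_z$ is bounded, $W(\bar z,t)$ differs from $\int\rho(z,t)W(z,t)\,dz$ by at most $Ch$. This proves (3).

Under (S2) we have $L_k\le\min\{2B/h,\,B/t^{k+1}\}$, so $\Delta t\sum L_k\le C\log(1/h)$. Finally, integration by parts and (4) give
$$\int(u^h-u)^2\le\sup|W|\cdot\operatorname{Var}(u^h-u)\le C\eta/t .\qquad∎$$

## Appendix B. The one-sided condition for classical fluxes

Results of this type are known; see Brenier and Osher (1988). We include a proof that covers the viscous term.

Let $\Lambda=\max_{|u|\le5M}|f'(u)|$, and let $u_*$ be the minimizer of $f$. Take $\hat f^k_j=\hat f(u^k_j,u^k_{j+1})$, where $\hat f(a,b)$ is one of the following.

* Godunov: $\max\{f(a\vee u_*),\,f(b\wedge u_*)\}$.
* Engquist–Osher: $f(a\vee u_*)+f(b\wedge u_*)-f(u_*)$.
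* Lax–Friedrichs: $\frac12(f(a)+f(b))-\frac\Lambda2(b-a)$.

**Lemma B.1.** *Suppose $f''\ge1/M$, $\Lambda\Delta t\le h/12$ and $\epsilon\Delta t\le h^2/4$. If $|u^k|\le M$, then $|u^{k+1}|\le M$ and*
$$L_{k+1}\le L_k-\frac{\Delta t}{4M}L_k^2 .$$
*In particular, for any $B\ge4M$, the bound $L_k\le B/t^{k+1}$ implies $L_{k+1}\le B/t^{k+2}$.*

**Proof.** Put $\lambda=\Delta t/h$ and $\phi(a,b)=\hat f(a,b)-\epsilon(b-a)/h$. On $[-5M,5M]^2$ the function $\lambda\phi$ is nondecreasing in $a$, nonincreasing in $b$, and $\frac13$-Lipschitz in each variable. The step is therefore monotone and preserves $|u|\le M$.

Let $d=hL_k\le2M$, $a=u^k_j$ and $b=u^k_{j+1}$. Since $u^k_{j-1}\ge a-d$ and $u^k_{j+2}\le b+d$,
$$u^{k+1}_{j+1}-u^{k+1}_j\le b-a-\lambda\big[\phi(b,b+d)-2\phi(a,b)+\phi(a-d,a)\big].$$
The right side is nondecreasing in $b$, and $b\le a+d$. With $g(x)=\hat f(x,x+d)$, it is thus at most
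$$d-\lambda\big[g(a+d)-2g(a)+g(a-d)\big]=d-\lambda\int_{-d}^d(d-|x|)\,g''(a+x)\,dx .$$
For the Lax–Friedrichs flux, $g''\ge1/M$. For the other two, $g(x)=\min_{[x,x+d]}f$, which is convex and has $g''\ge1/M$ outside an interval of length $d$. In each case the integral is at least $d^2/(4M)$, which proves the inequality. It implies $1/L_{k+1}\ge1/L_k+\Delta t/(4M)$, and the last assertion follows. ∎

Since $L_0\le2M/h\le2M/\Delta t$, the lemma gives (S2) by induction. Condition (S1) follows from the Lipschitz bound on $\hat f$, and (S3) holds whenever $\Delta t$ does not depend on $z_0$.
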